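\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Tfix}{T_{\mathrm{fix}}}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\Tbet}{T_{\mathrm{bet}}}
\DeclareMathOperator{\addr}{addr}

\title{From Active Tests to Controlled Bets:\\
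The Sharp Price of Adaptive Nulls in Multi-Source Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A betting test on $M$ data sources commits to a witness before each
observation. In return, it remains valid when the null law changes in response
to the past. We determine the worst-case cost of this commitment. Let $\tau$ be
any level-$\alpha$ active two-sample test, required to be valid only under fixed
nulls. We construct a controlled betting test $\tau'$ such that
\[
  \E\tau'\leq C\left(1+\frac{M}{\log(M/\alpha)}\right)\E\tau
\]
under every alternative, with $C$ universal. There are no assumptions on the
observation space or the distributions, and there is no regret term. For all
$M\geq2$ and $\alpha\leq1/2$ the factor is optimal up to a constant, even among
all tests that are valid under adaptive nulls. Thus betting matches every active
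test up to a constant exactly when $\log(1/\alpha)$ is at least of order $M$. At
a fixed level it can be slower by a factor of order $M/\log M$. The upper bound
extracts a witness from a rejection, after weakening the dependence of the
sampling design on the data. The lower bound distributes the witness along
chains of sources that can be followed only after the observation has been seen.
\end{abstract}

\section{Introduction}

An active two-sample test has access to $M$ sources. A query to source $a$
returns a pair $(X,Y)\sim P_a\times Q_a$, and the null hypothesis is that
$P_a=Q_a$ for every $a$. A betting test selects a source, a bounded witness $g_t$
and a stake $\lambda_t$, observes a pair, and updates its wealth by
\[
  K_t=K_{t-1}\bigl(1+\lambda_t\{g_t(X_t)-g_t(Y_t)\}\bigr).
\]
It rejects on reaching $1/\alpha$. This construction is due to
\citet{shekhar2024} for one source and to \citet{hsu2025} for several.

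\citet{zhao2026} identifies it as a controlled stochastic version of Blackwell's
approachability game \citep{blackwell1956}. In that game the wealth is valid
under \emph{adaptive} nulls: Nature may choose a new null law at every round.
Power follows when the witness learner has small regret and informative sources
are sampled often enough. These are sufficient conditions for particular
strategies. They leave open whether the protocol itself is restrictive. If some
active test detects an alternative quickly, by any method, must a betting test be
able to do so too?

This paper gives the answer up to universal constants. The worst-case slowdown is
\begin{equation}
  \Phi(M,\alpha)=1+\frac{M}{\log(M/\alpha)}.
  \label{eq:price}
\end{equation}
The cause is the order of moves. A general test may see an observation and then
visit the sources needed to interpret it. A bettor has to visit those sources
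first.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
  \item We convert every active sequential test into a betting test of the same
        level. The expected stopping time grows by a factor $O(\Phi)$,
        simultaneously for all alternatives (Theorem~\ref{thm:upper}).
  \item We prove a matching lower bound for all $M\geq2$ and $\alpha\leq1/2$
        (Theorem~\ref{thm:lower}). It applies to every test that is valid under
        adaptive nulls, and it holds at arbitrarily long time scales.
  \item We give two ways to replace an adaptive sampling design by a fixed one.
        Their costs are $1+M/\log(1/\alpha)$ and $M/\log M$, and together they
        account for \eqref{eq:price} (Section~\ref{sec:designs}).
  \item We show that, at a fixed level, the full gap already occurs with
        observations of $O(\log^2M)$ bits and a test that makes two batches of
        queries (Appendix~\ref{app:short}).
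\end{enumerate}

The results concern the number of queries. We do not optimize constants, and we
make no claim of computational efficiency. Throughout, $L=\log(1/\alpha)$, and
$c,C$ denote positive universal constants whose values may change.

\section{Two Active Protocols}

We first describe the two classes of tests to be compared, and then an experiment
that both can simulate.

\subsection{Active tests under fixed nulls}

An \emph{instance} is a family $\bP=(P_a,Q_a)_{a\in[M]}$ of laws on a measurable
space $\cX$. It is \emph{null} if $P_a=Q_a$ for all $a$. At round $t$, a test
chooses $a_t$ using the past and private randomness, and receives a fresh pair
$(X_t,Y_t)\sim P_{a_t}\times Q_{a_t}$. It rejects at a stopping time
$\tau\in\{1,2,\ldots,\infty\}$, and we also write $\tau$ for the test. The test
has \emph{level $\alpha$ under fixed nulls} if $\Pp(\tau<\infty)\leq\alpha$ for
every null instance.

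\subsection{Controlled betting under adaptive nulls}

Under an \emph{adaptive null}, Nature selects a null instance before each round,
using the past and its own randomness. That round's pair is drawn from the
selected instance. A test has \emph{level $\alpha$ under adaptive nulls} if
$\Pp(\tau<\infty)\leq\alpha$ for every such strategy of Nature.

A \emph{controlled betting test} starts from $K_0=1$ and repeats the following
steps.
\begin{enumerate}[(1)]
  \item Using the past and private randomness, choose a source $a_t$, a
        measurable $g_t:\cX\to[-1/2,1/2]$, and $\lambda_t\in[0,1/2]$.
  \item Observe $(X_t,Y_t)$ and multiply the wealth by
        $1+\lambda_t\{g_t(X_t)-g_t(Y_t)\}$.
  \item Reject if $K_t\geq1/\alpha$.
\end{enumerate}
This is the heterogeneous-source protocol of \citep{hsu2025,zhao2026} with all
bounded witnesses allowed. Under an adaptive null the wealth is a nonnegative
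martingale. Ville's inequality \citep{ville1939} therefore gives level $\alpha$
under adaptive nulls.

For a class $\cQ$ of instances, let $\Tfix(\cQ)$ be the infimum of
$\sup_{\bP\in\cQ}\E_\bP\tau$ over tests of level $\alpha$ under fixed nulls.
Define $\Tad(\cQ)$ in the same way for adaptive nulls, and $\Tbet(\cQ)$ for
controlled betting tests. Then
\begin{equation}
  \Tfix(\cQ)\leq\Tad(\cQ)\leq\Tbet(\cQ).
  \label{eq:order}
\end{equation}

\subsection{The shared labeled experiment}

A \emph{labeled query} to source $a$ obtains a pair $(X,Y)$ and tosses a fair
sign $B$. It returns $(W,B)$, where $W=X$ if $B=1$ and $W=Y$ if $B=-1$. For a
distribution $\rho$ on $[M]$, let $\nu_\rho$ be the law of $Z=(A,W,B)$ when the
source $A$ is drawn from $\rho$. This is a law on
$\cZ=[M]\times\cX\times\{\pm1\}$.

The \emph{neutral version} $\bP^0$ of $\bP$ is the null instance in which both
laws at source $a$ equal $(P_a+Q_a)/2$. Its labeled law $\nu_\rho^0$ has the same
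$(A,W)$-marginal as $\nu_\rho$, and makes $B$ an independent fair sign.

Fix $\kappa=1/10$. The \emph{edge} of a witness $h:[M]\times\cX\to[-1,1]$ under
the design $\rho$ is
\[
  \Gamma(\rho,h)=-\log\E_{\nu_\rho}\frac1{1+\kappa Bh(A,W)}.
\]
Suppose a bettor draws $a_t\sim\rho$ independently and uses $g_t=h(a_t,\cdot)/2$
and $\lambda_t=\kappa$. Its multiplier $e_t$ is the average of
$1+\kappa h(a_t,X_t)$ and $1-\kappa h(a_t,Y_t)$. Convexity gives
$\E[1/e_t]\leq e^{-\Gamma(\rho,h)}$, so Markov's inequality gives
\begin{equation}
  \Pp\Bigl(\prod_{t=1}^Te_t<x\Bigr)\leq x\,e^{-T\Gamma(\rho,h)}.
  \label{eq:edge-wealth}
\end{equation}
Our task is thus to obtain a design and a witness with a large edge from an
arbitrary test.

\section{From a Rejection to a Witness}
\label{sec:witness}

In this section the design is fixed in advance. For a function $f$ on $\cZ^s$,
write $\bar f$ for its average over the $2^s$ label vectors, with all sources and
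values held fixed. The first step is deterministic.

\begin{proposition}[Leave-one-out decomposition]
\label{prop:loo}
Let $f:\cZ^s\to(0,\infty)$ be symmetric. There is a function $V:\cZ^s\to(-1,1)$,
odd in the label of its first argument and symmetric in its other arguments, such
that
\[
  \sum_{j=1}^s\log\bigl(1+V(z_j;z_{-j})\bigr)\geq\log\frac{f(z)}{\bar f(z)}
  \qquad\text{for every }z\in\cZ^s.
\]
\end{proposition}

\begin{proof}
Let $F_i$ be the average of $f$ over the labels in positions $i+1,\ldots,s$, and
put $\Delta_i=F_i/F_{i-1}-1$. Since $F_{i-1}$ is the average of the positive
function $F_i$ over label $i$, the function $\Delta_i$ is odd in that label and
takes values in $(-1,1)$. Moreover, $\sum_i\log(1+\Delta_i)=\log(f/\bar f)$.

For each of the $s!$ orderings of $z_1,\ldots,z_s$, evaluate $\Delta_i$ on the
reordered sample, where $i$ is the position given to $z_j$. Let $V(z_j;z_{-j})$
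be the average of these numbers. It has the stated symmetries. The ratio
$f/\bar f$ is the same for every ordering, so concavity of the logarithm proves
the inequality.
\end{proof}

To pass from this sample statement to an edge, we use the function
$\psi(v)=2-1/(1+\kappa v)$. It is positive and concave on $[-1,1]$, and
Appendix~\ref{app:scalar} shows that
\begin{equation}
  1/\psi(v)\leq1-\kappa\log(1+v)\qquad(-1<v\leq1).
  \label{eq:scalar}
\end{equation}

\begin{theorem}[Witness extraction for a fixed design]
\label{thm:extract}
Let $\phi:\cZ^m\to[0,1]$ and $\alpha\in(0,1)$. There is a rule, depending only on
$\phi$ and $\alpha$, that maps $2m$ labeled observations to a witness $h$ and has
the following property. Let $Z_1,\ldots,Z_{2m}$ be i.i.d.\ with law $\nu_\rho$,
and let $E$ be an event with
$\Pp(E\mid Z_1,\ldots,Z_{2m})=\phi(Z_1,\ldots,Z_m)$. If $\phi$ has mean at most
$\alpha$ under $(\nu_\rho^0)^m$, then
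\[
  \Pp\Bigl(E\cap\Bigl\{\Gamma(\rho,h)<\frac{L}{80m}\Bigr\}\Bigr)
  \leq4\alpha^{1/160}.
\]
\end{theorem}

\begin{proof}
We may assume $\alpha\leq1/16$, since otherwise the bound exceeds one. For
$m<s\leq2m$, let $p_s:\cZ^s\to[0,1]$ be the average of $\phi$ over all ordered
selections of $m$ distinct positions. Apply Proposition~\ref{prop:loo} to
$\alpha+p_s$, obtaining $V_s$, and define
\[
  h_s(a,x)=V_s\bigl((a,x,1);Z_1,\ldots,Z_{s-1}\bigr),\qquad
  h=\frac1m\sum_{s=m+1}^{2m}h_s.
\]
From now on $p_s$ and $\bar p_s$ are evaluated at $Z_1,\ldots,Z_s$. Put
\[
  v_s=B_sh_s(A_s,W_s)=V_s(Z_s;Z_1,\ldots,Z_{s-1}),\qquad
  \Lambda_s=\log\frac{\alpha+p_s}{\alpha+\bar p_s}.
\]
Let $\cG_s$ consist of the events in $\sigma(Z_1,\ldots,Z_{2m})$ that are
invariant under permutations of the first $s$ coordinates. These $\sigma$-fields
decrease with $s$.

We first bound $\Lambda_s$ on $E$. Set $\delta=\alpha^{1/8}$, and note that
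$p_s=\Pp(E\mid\cG_s)$. The event that $s$ is the largest index with $p_s<\delta$
belongs to $\cG_s$. Summing over these disjoint events gives
$\Pp(E\cap\{\min_sp_s<\delta\})\leq\delta$. Also,
$\bar p_s=\E[\bar\phi(Z_1,\ldots,Z_m)\mid\cG_s]$ is a nonnegative reverse
martingale. Its mean is the mean of $\phi$ under $(\nu_\rho^0)^m$, so Doob's
inequality gives $\Pp(\max_s\bar p_s>\alpha/\delta)\leq\delta$. Hence on $E$,
outside an event of probability $2\delta$, every $\Lambda_s$ is at least
$\log(\delta^2/(2\alpha))\geq L/2$, and
\begin{equation}
  \kappa\sum_{s=m+1}^{2m}\frac{\Lambda_s}{s}\geq\frac L{40}.
  \label{eq:evidence}
\end{equation}

Next, exchangeability and Proposition~\ref{prop:loo} give
$\E[\log(1+v_s)\mid\cG_s]\geq\Lambda_s/s$. By \eqref{eq:scalar},
\[
  \E\bigl[e^{\kappa\Lambda_s/s}/\psi(v_s)\bigm|\cG_s\bigr]\leq1.
\]
The variable inside this expectation is $\cG_{s-1}$-measurable. Conditioning
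successively on $\cG_{m+1},\ldots,\cG_{2m}$ shows that the product of these
variables has mean at most one.

In the forward direction, let $\Psi(g)=\E_{\nu_\rho}\psi(Bg(A,W))$ for a witness
$g$. Since $h_s$ depends only on $Z_1,\ldots,Z_{s-1}$, the product
$\prod_s\psi(v_s)/\Psi(h_s)$ has mean one. Apply Markov's inequality to both
products at the threshold $e^{L/160}$. Outside an event of probability
$2\alpha^{1/160}$,
\[
  \sum_s\log\Psi(h_s)\geq\kappa\sum_s\frac{\Lambda_s}{s}-\frac L{80}.
\]
When \eqref{eq:evidence} also holds, concavity of $\log\Psi$ gives
$\log\Psi(h)\geq L/(80m)$. Finally,
$e^{-\Gamma(\rho,h)}=2-\Psi(h)\leq1/\Psi(h)$.
\end{proof}

\subsection{Pools of observations}

To compare designs on one probability space, attach to each source an independent
\emph{stream}. This is a unit-rate Poisson process on $(0,\infty)$ whose points
are marked by independent labeled queries to that source. The statistician
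simulates the arrival times and pays one query for each mark that is read. For
$d\in(0,\infty)^M$, the \emph{pool of depth $d$} consists of the marked points of
stream $a$ in $(0,d_a]$, for all $a$. Write $|d|=\sum_ad_a$.

\begin{corollary}[Witness extraction from a pool]
\label{cor:pool}
Fix $d$, and put $\rho=d/|d|$ and $m=\lceil2|d|+L\rceil$. Let $E$ be an event
determined by a known rule from the pool of depth $d$ and independent auxiliary
randomness. There is a procedure that reads $2m$ marks and returns a witness $h$
such that, whenever $\Pp_{\bP^0}(E)\leq\alpha$,
\[
  \Pp_\bP\Bigl(E\cap\Bigl\{\Gamma(\rho,h)<\frac L{80m}\Bigr\}\Bigr)
  \leq5\alpha^{1/160}.
\]
\end{corollary}

\begin{proof}
Divide the times in stream $a$ by $d_a$ and merge the streams. The resulting
marks, with their sources, are i.i.d.\ with law $\nu_\rho$ and are independent of
the merged times. The pool is the set of points with merged time at most one. Its
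size is Poisson with mean $|d|$, so it exceeds $m$ with probability at most
$e^{(e-1)|d|-m}\leq\alpha$.

Let $E'$ be the event that $E$ occurs and the pool has at most $m$ points. It is
determined by the first $m$ marks, the merged times and the auxiliary randomness.
Averaging over the last two defines a function $\phi$ that does not depend on the
instance. Apply Theorem~\ref{thm:extract} to $\phi$ and $E'$.
\end{proof}

\section{Two Design Reductions}
\label{sec:designs}

Corollary~\ref{cor:pool} does not apply directly to an active test, because the
depths that the test reaches depend on the marks. Giving every source the test's
whole budget removes this dependence at a cost of order $M$. We give two cheaper
methods.

Throughout this section, fix a test that makes exactly $n$ adaptive labeled
queries and then accepts or rejects. Assume that it rejects with probability at
most $\alpha$ under every null instance, and let $\pi(\bP)$ be its rejection
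probability under $\bP$. An \emph{extraction procedure} makes queries and returns
a design $\rho$, a witness $h$ and a positive integer $m$. It \emph{succeeds} if
\[
  \Gamma(\rho,h)\geq\frac{L}{160m}.
\]
Its \emph{cost} is $m$ plus the number of queries it makes.

\subsection{Random padding}

The first method runs the test and then adds independent noise to its depths.
This bounds the information that the design carries about the data.

\begin{proposition}[Padding]
\label{prop:padding}
There is an extraction procedure that, under every $\bP$, has expected cost at
most $C(n+nM/L+L)$ and succeeds with probability at least
$\pi(\bP)-1/20-5\alpha^{1/320}$.
\end{proposition}

\begin{proof}
Run the test, answering each query with the next unread mark of the requested
stream. Let $t_a$ be the time of the last point read from stream $a$, or zero if
there is none. The test does not see the arrival times, so $\E|t|=n$. Put
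$\gamma=L/(6400n)$ and $D_a=t_a+\xi_a$, where the $\xi_a$ are independent
exponential variables of rate $\gamma$.

For a fixed $d$, let $E_d$ be the event that the test rejects and $t\leq d$
coordinatewise. It is determined by the pool of depth $d$ and the test's
randomness, and $\Pp_{\bP^0}(E_d)\leq\alpha$. Let $(\rho_d,h_d,m_d)$ be the
corresponding output of Corollary~\ref{cor:pool} on the same streams, and let
$F_d$ be the event that this output does not succeed. Thus
$\Pp(E_d\cap F_d)\leq5\alpha^{1/160}$ for each $d$. Our procedure returns
$(\rho_D,h_D,m_D)$.

Let $q(d)=\gamma^Me^{-\gamma|d|}$. Given the streams and the test's randomness,
$D$ has density $e^{\gamma|t|}q(d)\mathbf 1\{d\geq t\}$. Therefore
\[
  \Pp\bigl(\text{the test rejects},\ |t|\leq20n,\ F_D\bigr)
  \leq e^{20\gamma n}\int q(x)\,\Pp(E_x\cap F_x)\,\mathrm dx
  \leq5\alpha^{1/320}.
\]
Markov's inequality gives $\Pp(|t|>20n)\leq1/20$. The cost is at most $n+3m_D$,
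and $\E|D|=n+M/\gamma$.
\end{proof}

\subsection{Random interruptions}

At a fixed level, padding still costs order $M$. The second method interrupts the
test at random and restarts it. A pilot experiment finds the few sources at which
interruptions tend to recur, and only those sources receive a deep pool.

\begin{proposition}[Interruptions]
\label{prop:interrupt}
For $M\geq2$ there is an extraction procedure that, under every $\bP$, has
expected cost at most $C(nM/\log M+L)$ and succeeds with probability at least
$\pi(\bP)-1/10-6\alpha^{1/320}$.
\end{proposition}

\begin{proof}
Put $\gamma=(\log M)/(4n)$ and $J=\lceil20M^{1/4}\rceil$. Add to each stream an
independent Poisson process of \emph{alarms} with rate $\gamma$, and a pointer
that starts at zero. A \emph{guarded run} executes the test with fresh private
randomness. When the test requests source $a$, the pointer of that stream moves
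to the next point or alarm. At a point, the mark is passed to the test. At an
alarm, the run \emph{aborts at $a$}. Pointers are not reset between runs.

By memorylessness, successive guarded runs are i.i.d., and each request meets an
alarm with probability $\gamma/(1+\gamma)$ whatever the past. A run therefore
completes with probability $(1+\gamma)^{-n}\geq M^{-1/4}$. Conditionally on
completion, its transcript has the law of the original test. Let $\mu_a$ be the
probability under $\bP$ that a run aborts at $a$.

As a pilot, perform $20J^2$ guarded runs on separate streams and alarms. Let $H$
be the set of sources at which they abort. On the main streams, define
\[
  D_a=\begin{cases}
    \text{the time of the $J$th alarm of stream $a$},&a\in H,\\
    \text{the time of the second alarm of stream $a$},&a\notin H.
  \end{cases}
\]
Consider $J$ successive guarded runs on the main streams. Let $E$ be the event
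that some run completes, the first completed run rejects, and no pointer has
moved beyond its depth $D_a$ by the end of that run. Given $H$ and the alarms,
the vector $D$ is fixed and the marked streams have their original law. The event
$E$ is then determined by the pool of depth $D$ and the test's randomness.

We bound the probability of $E$ under $\bP$. All $J$ runs abort with probability
at most $e^{-20}$. A pointer moves beyond $D_a$ only after the alarm at $D_a$ has
ended a run. For $a\in H$, no run remains at that point. For $a\notin H$, two runs
must have aborted at $a$. The probability that this happens at some $a\notin H$
is at most
\[
  J^2\sum_a\mu_a^2(1-\mu_a)^{20J^2}\leq\frac1{20}\sum_a\mu_a\leq\frac1{20},
\]
where we used $x(1-x)^k\leq1/k$. Hence $\Pp_\bP(E)\geq\pi(\bP)-1/10$.

Now fix $H$, and let $\beta$ be the conditional probability of $E$ given the
alarms when the marks come from $\bP^0$. The first completed run has the law of
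the original test, so the average of $\beta$ over the alarms is at most $\alpha$.
The alarms are independent of $H$ and have the same law under every instance.
Thus $\beta\leq\sqrt\alpha$ except with probability $\sqrt\alpha$.

Conditionally on $H$ and the alarms, apply Corollary~\ref{cor:pool} to $D$ and
$E$, with $\sqrt\alpha$ in place of $\alpha$. The probability that $E$ occurs and
the output does not succeed is at most $\sqrt\alpha+5\alpha^{1/320}$. This proves
the claim about success. The pilot uses at most $20J^2n\leq Cn\sqrt M$ queries,
and
\[
  \E|D|\leq\frac{2M+20J^3}{\gamma}\leq\frac{CnM}{\log M}.
\]
These two bounds give the stated cost.
\end{proof}

\section{The Price of the Blackwell--Betting Protocol}

We now combine the reductions and show that no other method improves on them.
We begin with the results and ideas on which the argument builds.

\subsection{Three related lines of work}

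The first line concerns the efficiency of sequential tests. Adaptive choice of
experiments goes back to \citet{chernoff1959}. For nonparametric sources,
\citet{hsu2025} bound the expected stopping time of a specific betting strategy,
and \citet{zhao2026} derives a wealth exponent from sampling frequencies and
kernel discrepancies. For one source, \citet{ramdas2026} attains the optimal
asymptotic growth rate at every fixed alternative. Our benchmark is the stopping
time of an arbitrary competing test at a given level, so it includes the time
needed to learn the witness.

The second line compares fixed and adaptive opponents. For convex classes of
distributions, adaptivity does not change the optimal error exponents
\citep{brandao2020}. For corruption of samples, \citet{blanc2025} prove an
equivalence up to polynomial factors. In the other direction,
\citet{ramdas2022} show that test supermartingales are powerless for testing
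exchangeability of binary sequences, because they remain valid when the null is
switched over time. In our setting betting has power, and the question is how
long it takes.

The third line turns tests into predictors. \citet{vadhan2017} and
\citet{kothari2018} obtain learners from refutation algorithms with polynomial
overhead. \citet{gerber2023} show that classifier-based tests are minimax optimal,
or nearly so, for several specific classes. \citet{koning2025} sequentialize a
test through its Doob martingale, and Proposition~\ref{prop:loo} applies that
construction to the labels alone. The passage from leave-one-out performance to a
population guarantee, through one reverse and one forward martingale, is adapted
from \citet{adenali2023}. The change of measure in Proposition~\ref{prop:padding}
is a max-information argument in the sense of \citet{dwork2015}. Our lower bound
uses the standard device of sharing a secret separately within each authorized
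set \citep{benaloh1988}.

\subsection{A dictionary of regimes}

Table~\ref{tab:regimes} lists the three ranges of \eqref{eq:price}. For fixed $M$
the price becomes bounded as $\alpha\to0$, so an analysis in that limit does not
reveal its dependence on the number of sources.

\begin{table}[ht]
  \centering
  \caption{The worst-case slowdown of controlled betting.}
  \label{tab:regimes}
  \smallskip
  \begin{tabular}{lll}
    \toprule
    Level & Order of the slowdown & Attained by\\
    \midrule
    $\alpha\leq e^{-M}$ & $1$ & padding\\
    $e^{-M}<\alpha\leq1/M$ & $M/\log(1/\alpha)$ & padding\\
    $1/M<\alpha\leq1/2$ & $M/\log M$ & interruptions\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{A stopping-time transfer theorem}

\begin{theorem}[From any active test to a betting test]
\label{thm:upper}
Let $M\geq1$ and $\alpha\leq1/2$, and let $\tau$ have level $\alpha$ under fixed
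nulls. There is a controlled betting test $\tau'$ of level $\alpha$ such that
\[
  \E_\bP\tau'\leq C\,\Phi(M,\alpha)\,\E_\bP\tau
  \qquad\text{for every instance }\bP.
\]
\end{theorem}

\begin{proof}
Choose a universal $\alpha_0>0$ with $1/10+6\alpha_0^{1/320}\leq1/4$. It suffices
to treat $\alpha\leq\alpha_0$. Indeed, take a universal integer $r$ with
$2^{-r}\leq\alpha_0$. Requiring $r$ successive independent runs of $\tau$ to
reject gives level $\alpha^r$ and expected time $r\E\tau$. Moreover,
$\Phi(M,\alpha^r)\leq\Phi(M,\alpha)$, and wealth $\alpha^{-r}$ exceeds $1/\alpha$.

The construction below does not depend on $\bP$. For its analysis, fix $\bP$ with
$\E\tau<\infty$. Each pair has likelihood ratio at most $4$ with respect to
$\bP^0$. Hence $\Pp(\tau\leq L/4)\leq4^{L/4}\alpha\leq1/2$, and
\begin{equation}
  L\leq8\,\E\tau.
  \label{eq:minimum-time}
\end{equation}

We can simulate $\tau$ with labeled queries. To produce a pair from source $a$,
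query it until both labels have appeared, and keep the first value with each
label. The pair has law $P_a\times Q_a$ and takes three queries on average. The
total number $\tilde\tau$ of labeled queries before rejection therefore satisfies
$\E\tilde\tau=3\E\tau$.

Split the initial wealth into accounts of size $2^{-i}$, $i\geq1$. Perform the
following attempts in order, each with fresh queries and randomness. In attempt
$i$:
\begin{enumerate}[(1)]
  \item Without betting, generate three independent copies of $\tilde\tau$, and
        let $n$ be their maximum.
  \item Consider the labeled test that rejects when $\tilde\tau\leq n$, with dummy
        queries added so that it makes exactly $n$. Still without betting, apply
        Proposition~\ref{prop:padding} to it if $L\geq\log M$, and
        Proposition~\ref{prop:interrupt} otherwise. Obtain $(\rho,h,m)$.
  \item Bet account $i$ on $(\rho,h)$, as in \eqref{eq:edge-wealth}, for
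        $\lceil160m(L+i+1)/L\rceil$ rounds.
\end{enumerate}
The total wealth is that of a controlled betting test. Its stake is $\kappa$ times
the fraction of wealth in the active account during step (3), and zero otherwise.
Let $\tau'$ be its rejection time.

By exchangeability, a fourth copy of $\tilde\tau$ is at most $n$ with probability
at least $3/4$. Thus step (2) succeeds with probability at least $3/4-1/4=1/2$.
Given success, \eqref{eq:edge-wealth} shows that account $i$ ends below $1/\alpha$
with probability at most $2^ie^Le^{-(L+i+1)}\leq1/2$. Each attempt therefore
forces rejection with probability at least $1/4$, independently of the earlier
attempts.

We have $\E n\leq9\E\tau$ and $\max\{L,\log M\}\geq\frac12\log(M/\alpha)$. By the
two propositions and \eqref{eq:minimum-time}, attempt $i$ has expected length at
most $Ci\,\Phi\,\E\tau$. Consequently,
\[
  \E\tau'\leq\sum_{i\geq1}(3/4)^{i-1}\,Ci\,\Phi\,\E\tau=16\,C\,\Phi\,\E\tau.
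  \qedhere
\]
\end{proof}

\subsection{Chained sources: a matching lower bound}

In the instances below, each sequence of observations names a source to visit
next. Following these instructions for $n$ steps reveals the labels of the first
$\ell$ observations. To predict the label of a new observation, a bettor must
already hold a continuation of at least $n-\ell$ steps. A continuation of length
$O(\log M)$ is enough to make that unlikely, and one continuation protects all
$\ell$ labels. This is why $\log(1/\alpha)$ and $\log M$ are added in
\eqref{eq:price}.

\begin{theorem}[Lower bound under adaptive nulls]
\label{thm:lower}
For all $M\geq2$, $\alpha\leq1/2$ and $p\in(0,1]$, there is a finite class $\cQ$
of instances on a finite observation space such that
\[
  \Tfix(\cQ)\leq\frac{7\log_2(M/\alpha)}{p}
  \qquad\text{and}\qquad
  \Tad(\cQ)\geq\frac{M}{128\,p}.
\]
\end{theorem}

\begin{proof}
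Identify the sources with $\mathbb Z_M$, and put
\[
  \ell=\lceil\log_2(1/\alpha)\rceil,\qquad
  n=\ell+\lceil4\log_2M\rceil+3,\qquad U=4M^2.
\]
Then $n\leq7\log_2(M/\alpha)$ and $2^{n-\ell}\geq8M^4$.

\emph{Step 1: the instances.}
An \emph{identity} is a triple $v=(a_v,u_v,r_v)$. Here $a_v$ is a source,
$u_v\in[U]$ is a tag, and $r_v$ is a table that assigns an element of
$\mathbb Z_M$ to each nonempty word over $[U]$ of length less than $n$. For a
sequence of identities, with repetitions allowed, define
\[
  \addr(v_1,\ldots,v_j)=\sum_{v\in\{v_1,\ldots,v_j\}}r_v(u_{v_1},\ldots,u_{v_j})
  \in\mathbb Z_M,
\]
where each distinct identity is counted once. The sequence is a \emph{chain} if
$a_{v_{i+1}}=\addr(v_1,\ldots,v_i)$ for all $1\leq i<j$. A chain of length $n$ is
\emph{complete}.

Draw independent uniform bits $\theta(v)\in\F_2$, one for each identity. Then,
independently for each complete chain $\omega=(v_1,\ldots,v_n)$, draw
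\emph{shares} $\sigma(\omega,1),\ldots,\sigma(\omega,n)\in\F_2^\ell$ uniformly
subject to
\begin{equation}
  \sum_{j=1}^n\sigma(\omega,j)=\bigl(\theta(v_1),\ldots,\theta(v_\ell)\bigr).
  \label{eq:shares}
\end{equation}
Let $\sigma_v$ be the indexed list of all shares $\sigma(\omega,j)$ for which the
$j$th entry of $\omega$ is $v$.

The pair $(\theta,\sigma)$ defines an instance. Under both $P_a$ and $Q_a$, an
observation is blank with probability $1-p$. Otherwise an identity $v$ with
$a_v=a$ is drawn uniformly, and the observation is
\[
  (v,\sigma_v,\theta(v))\ \text{ under }P_a,\qquad
  (v,\sigma_v,\theta(v)+1)\ \text{ under }Q_a.
\]
Let $\cQ$ be the class of these instances. The law of $(\theta,\sigma)$ is a
prior on $\cQ$. In the neutral version of an instance, the last coordinate is an
independent fair bit.

\emph{Step 2: a fast test under fixed nulls.}
Make labeled queries at source $0$ until the value is nonblank, and call its
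identity $v_1$. Having obtained $v_1,\ldots,v_j$, do the same at source
$\addr(v_1,\ldots,v_j)$, until $n$ identities have been collected. If they form a
complete chain, add its shares and read the sum as in \eqref{eq:shares}.
Comparing it with the last coordinates of the first $\ell$ nonblank values gives
a guess of their labels. Reject if all $\ell$ guesses are correct. In every other
case, never reject.

Under an instance in $\cQ$ this test rejects almost surely, after $n/p$ queries on
average. Its choices and guesses use only the values $W$. Under any null instance
the labels are fair signs independent of the whole sequence of values, so it
rejects with probability at most $2^{-\ell}\leq\alpha$. This proves the bound on
$\Tfix$.

\emph{Step 3: no strategy collects many chains.}
Put $N=\lfloor M/2\rfloor$ and $T=\lfloor M/(32p)\rfloor$. Draw the instance from
the prior and run an arbitrary test for $T$ rounds, letting it continue to query
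if it rejects earlier. Number the nonblank observations in order of arrival. We
may draw their tags and tables in advance, independently and uniformly; only
their sources are chosen adaptively. The probability of more than $N$ nonblank
observations is at most $2pT/(N+1)\leq1/8$. The probability that the first $N$
tags are not distinct is at most $N^2/U\leq1/16$. In this step and the next,
condition on distinct values of these $N$ tags.

Different words over the first $N$ observations now use disjoint table entries.
Their addresses are therefore independent and uniform on $\mathbb Z_M$, and do
not depend on the sources. Fix an assignment $\mathbf a\in\mathbb Z_M^N$ of
sources to these observations, and let $\zeta_j(\mathbf a)$ be the resulting
number of chains of length $j$. Then $\zeta_1=N$. Given the addresses of words
shorter than $j$, the chains of length $j$ have independent numbers of one-step
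extensions. Each such number $\xi$ lies in $[0,N]$ and has mean $N/M\leq1/2$, so
\[
  \E e^{\xi/N}\leq1+\frac{e-1}{2N}\leq e^{1/N}.
\]
Induction gives $\E e^{\zeta_j(\mathbf a)/N}\leq e$. Let
$\zeta_j^*=\max_{\mathbf a}\zeta_j(\mathbf a)$ and $\zeta_0^*=1$. Summing over the
$M^N$ assignments and applying Jensen's inequality, we obtain
\begin{equation}
  \E\zeta_j^*\leq N(1+N\log M)\leq M^3/2\qquad(0\leq j\leq n).
  \label{eq:chains}
\end{equation}
The maximum covers the assignment that the test actually produces.

\emph{Step 4: new observations are rarely exposed.}
Call a round \emph{exposed} if at most $N$ nonblank observations have arrived by
its end, and they contain a complete chain with an observation of that round in
one of its first $\ell$ positions.

Condition on the earlier rounds, the current source, and which current
observations are blank. Suppose that the first new observation in a complete chain
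is at position $i\leq\ell$. The preceding entries form a chain of length $i-1$
among the old observations. Fix that chain and the new observation. There are at
most $N^{n-i}$ ways to fill the remaining positions. Each way must satisfy $n-i$
address constraints, on distinct words that all contain the new observation. The
new table is independent of the conditioning, so these constraints hold with
probability $M^{-(n-i)}$. The expected number of completions is thus at most
$2^{-(n-i)}$.

At most $N$ observations are new in the rounds under consideration, and in each
such round there are at most $\zeta_{i-1}^*$ old chains of length $i-1$. By
\eqref{eq:chains},
\[
  \Pp(\text{some round is exposed})
  \leq N\sum_{i=1}^{\ell}2^{-(n-i)}\,\E\zeta_{i-1}^*
  \leq\frac{M^4}{2}\,2^{-(n-\ell)}\leq\frac1{16}.
\]
Call a transcript \emph{regular} if it has at most $N$ nonblank observations,
their tags are distinct, and no round is exposed. Under the prior mixture, the
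transcript of $T$ rounds is regular with probability at least $3/4$.

\emph{Step 5: an adaptive null reproduces the regular transcripts.}
Before each round, Nature draws an instance from the posterior given the
transcript so far, and plays its neutral version. If the transcript is impossible
under every member of $\cQ$, Nature plays the all-blank instance. This is an
adaptive null.

Fix the test's private randomness and a regular history that has positive
probability under the mixture. The posterior is the prior conditioned on the
values of $\theta(v)$ and $\sigma_v$ at the old identities. In the next round, the
blank pattern and the identities have the same law under the mixture and under
Nature's strategy, and they are independent of $(\theta,\sigma)$. Fix values of
them that keep the transcript regular, and let $S$ be the set of old and new
identities. In both models the new share lists have their joint posterior law. It
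remains to compare the last coordinates.

Work under the prior. If a complete chain is not contained in $S$, at least one of
its shares is missing from $(\sigma_v)_{v\in S}$. The visible ones are then uniform
and independent of $\theta$. If a complete chain is contained in $S$, its shares
depend on $\theta$ only through its first $\ell$ entries. These entries are old,
because the round is not exposed. Hence the bits $\theta(v)$ of the new
identities are independent fair bits, jointly independent of the old bits and of
$(\sigma_v)_{v\in S}$. Under the mixture, the new last coordinates are therefore
independent fair bits given everything else observed. The same is true under
Nature's strategy.

By induction, every regular transcript that is possible under the mixture has the
same probability in both models. If $\tau'$ has level $\alpha$ under adaptive
nulls, then under the mixture
\[
  \Pp(\tau'\leq T)\leq\alpha+\tfrac14\leq\tfrac34.
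\]
Thus the prior average of $\E_\bP\tau'$ is at least $(T+1)/4\geq M/(128p)$.
\end{proof}

Since $p$ is arbitrary, the loss is multiplicative. It cannot be replaced by an
additive exploration cost that depends only on $M$ and $\alpha$.

\begin{corollary}[The price of adaptive nulls]
\label{cor:price}
For all $M\geq2$ and $\alpha\leq1/2$,
\[
  c\,\Phi(M,\alpha)
  \leq\sup_\cQ\frac{\Tad(\cQ)}{\Tfix(\cQ)}
  \leq\sup_\cQ\frac{\Tbet(\cQ)}{\Tfix(\cQ)}
  \leq C\,\Phi(M,\alpha),
\]
where the suprema range over all observation spaces and all nonempty classes with
$\Tfix(\cQ)<\infty$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the last inequality, and \eqref{eq:order} gives the
middle one. By \eqref{eq:order} and Theorem~\ref{thm:lower}, the first supremum is
at least $\max\{1,M/(896\log_2(M/\alpha))\}$.
\end{proof}

\section{Conclusion}

On $M$ heterogeneous sources, the controlled betting protocol reproduces every
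active two-sample test with a slowdown of order $1+M/\log(M/\alpha)$, and this
order is optimal. Linear payoffs with bounded witnesses attain it. No richer
payoff or more general e-process improves the worst-case order while remaining
valid under adaptive nulls.

Some questions remain. The chained instances use a very large observation space,
and we have not determined the price as a function of the alphabet size. The
extraction rule averages over permutations and label vectors, so a
computationally efficient version at small levels would need a further idea.

\section{Disclosure}

This manuscript and its proofs were produced by Claude, an AI system, taking
\citep{zhao2026} as a starting point. They have not been reviewed by an
independent expert.

\appendix
\section{Auxiliary Derivations}

\subsection{The scalar inequality}
\label{app:scalar}

For $\kappa=1/10$ and $|v|\leq1$, we have $2\kappa/(1+2\kappa v)\leq1/4$. Hence
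\[
  \frac1{\psi(v)}=\frac{1+\kappa v}{1+2\kappa v}
  =1-\kappa v+\frac{2\kappa^2v^2}{1+2\kappa v}
  \leq1-\kappa\Bigl(v-\frac{v^2}4\Bigr).
\]
The function $v-v^2/4-\log(1+v)$ vanishes at zero and has derivative
$v(1-v)/(2(1+v))$. It is therefore nonnegative on $(-1,1]$, which proves
\eqref{eq:scalar}.

\subsection{A separation with short observations}
\label{app:short}

Let $M$ be larger than a suitable universal constant, and let $\alpha\leq1/2$. Put
$s=\lceil2\log_2M\rceil$ and $\ell=\lceil\log_2(1/\alpha)\rceil$. An instance is
indexed by $\theta\in\F_2^{M-1}$. At a source $a\in\{1,\ldots,M-1\}$, both
observations equal $\theta_a$. At source $0$,
\[
  X=(u,\langle u,\theta\rangle),\qquad Y=(u',\langle u',\theta\rangle+1),
\]
where $u,u'\in\F_2^{M-1}$ are independent uniform vectors of weight $s$. Each
observation can be written with $O(\log^2M)$ bits.

A test makes $\ell$ labeled queries at source $0$. In a second batch, it queries
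the at most $\ell s$ sources in the supports of the observed vectors. It computes
the parities, guesses the $\ell$ labels, and rejects if all guesses are correct.
As in Step 2 of Theorem~\ref{thm:lower}, it has level $2^{-\ell}$ under fixed
nulls and always rejects on this class. Thus $\Tfix\leq\ell(s+1)$.

For the lower bound, take $\theta$ uniform and $T=\lfloor(M-1)/(4e)\rfloor$, so
that $2T\geq s$. In $T$ rounds, at most $2T$ linear forms in $\theta$ are
revealed. A subspace of dimension at most $2T$ projects injectively onto some set
of $2T$ coordinates. It therefore contains at most
$\sum_{i\leq s}\binom{2T}{i}\leq(2eT/s)^s$ vectors of weight $s$. Since
$\binom{M-1}{s}\geq((M-1)/s)^s$, a fresh vector lies in the span of the earlier
forms with probability at most $2^{-s}$.

Outside an event of probability $2T\,2^{-s}\leq1/4$, every new parity at source
$0$ is thus a fair bit given the past. The posterior-sampling null of Step 5
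reproduces all such transcripts, because the other sources coincide with their
neutral versions. Hence $\Tad\geq(T+1)/4$. For fixed $\alpha$, the ratio
$\Tad/\Tfix$ is at least of order $M/\log M$.

\end{document}
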